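# How fast can a supervisor that reads only the norm be? Optimal decay rates for dissipative linear modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best exponential decay rate available to supervisors that switch among strictly dissipative linear systems according to thresholds on the norm of the state. We consider dwell-time and hysteresis supervisors, with freely chosen thresholds. With output-dependent dwell times, which may be short, the former approach the optimal rate of full state feedback and retain an input-to-output stability estimate. This holds in every dimension, without controllability or observability assumptions. Hysteresis supervisors obey an additional bound, which comes from conservation of volume. The bound is exact for planar families with an oscillatory mode. In any dimension, under a controllability condition and a dominant-eigenvalue condition, we also find the best hysteresis rate for almost every initial state. Examples show that hysteresis can outperform every time-scheduled switching signal, and that it can be slower than dwell-time supervision by an arbitrarily large factor.

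## I. Introduction

A simple way to combine several stabilizing controllers is to assign each of them a range of values of the error norm. The supervisor then needs one scalar measurement and a table. Efimov, Panteley and Loría [1] analyzed two such schemes, one with output-dependent dwell times and one with hysteresis; for the background, cf. [2]–[4]. They proved boundedness and convergence of the output, and estimated the convergence time from the $\mathcal{KL}$ bounds of the modes. They also discussed how to place one threshold so as to minimize that estimate [1, Example 1].

Their estimate for the dwell-time supervisor is better than that for the hysteresis supervisor by two additive terms [1, Corollaries 1 and 3]. This suggests a question that, to our knowledge, has not been considered. *If the table is designed as well as possible, how fast is each supervisor, and is one really faster than the other?*

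Two benchmarks come from the literature on switched linear systems, mostly in discrete time. The best rate of a signal fixed in advance is described by the lower spectral radius, cf. [5]. The best rate when the state is known is described by the stabilizability radius of Jungers and Mason [6]. Determinant arguments separate the two [7], and volume arguments give lower bounds on the stabilizability radius [8]. Neither quantity describes a norm-based supervisor, which sees a feedback signal but not the direction of the state.

We answer the question for linear modes that strictly decrease the norm.

- **Dwell time.** The supremum of the rates of dwell-time supervisors equals the optimal rate with full knowledge of the state (Theorem 1). The supervisor can identify what matters about the state, and store the result in the value of the norm.
- **Hysteresis.** The rate is limited by an averaged optimal control problem with one volume constraint (Theorem 2). The limit is sharp for planar families with an oscillatory mode. A one-sided version is sharp for almost every initial state in any dimension, under Assumption 2 below. In dimension three or more we obtain only an upper bound on the *worst-case* hysteresis rate.

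It is known that timers [9] and periodic gains [10] enlarge the scope of output feedback, and the use of the plant to carry information goes back to Witsenhausen [11]. Recently, memory was shown to be unnecessary for state feedback under arbitrary switching [12]. In Theorem 1, by contrast, the switching is the control, only the norm is measured, and the conclusion concerns the optimal rate.

We borrow three further ideas: universal distinguishing inputs [13], the alternative between contraction and finite symmetry for actions on the circle [14], and the construction of sinks by permuting directions [15].

Section II defines the supervisors, and Section III formulates the problem. The main results are in Section IV, examples are in Section V, and Section VI concludes.

## II. Preliminaries

Consider the switched system
$$
\dot x=A_{i(t)}x+d,\qquad y=x,\qquad i(t)\in\mathcal I=\{1,\dots,N\},\tag{1}
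$$
where $x\in\mathbb R^n$, $n\ge2$, and $d$ is measurable and locally essentially bounded. We write $|\cdot|$ for the Euclidean norm and $\|d\|_{[0,t)}$ for the essential supremum of $|d|$ on $[0,t)$. The *level* of a nonzero state is $s=-\ln|y|$.

A *supervisor* is a partition of the level axis into *cells* $[s_\nu,s_{\nu+1})$, $\nu\in\mathbb Z$, where $s_\nu\to\pm\infty$ as $\nu\to\pm\infty$. Each cell carries a mode $\theta_\nu$ and a dwell time $T_\nu\ge0$. The origin counts as one more cell, and different cells may carry the same mode.

The first *decision instant* is $t_0=0$. If $x(t_j)$ is in cell $\nu$, the mode $\theta_\nu$ is applied until
$$
t_{j+1}=\inf\{t\ge t_j+T_\nu:\ x(t)\text{ is not in cell }\nu\}.\tag{2}
$$
We speak of a *dwell-time supervisor* if $\inf_\nu T_\nu>0$, and of a *hysteresis supervisor* if all $T_\nu=0$. The latter is considered only for $d\equiv0$.

**Definition 1.** A switching strategy *guarantees the rate* $\lambda>0$ if there is $K$ such that, for $d\equiv0$,
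$$
|y(t)|\le Ke^{-\lambda t}|y(0)|\qquad\text{for all }x(0)\in\mathbb R^n,\ t\ge0.
$$
We denote by $\lambda_D$ and $\lambda_H$ the suprema of the rates guaranteed by dwell-time and hysteresis supervisors.

## III. Problem statement

**Assumption 1.** Each matrix $A_i+A_i^\top$ is negative definite.

After a change of coordinates, this covers any family with a strict common quadratic Lyapunov function on which the thresholds are placed. For unit vectors $u$, put $q_i(u)=-u^\top A_iu$. There are constants with $0<q_-\le q_i(u)\le q_+$.

**Remark 1.** Our supervisors are those of [1], with two conventions.

First, we allow infinitely many thresholds, since otherwise the asymptotic rate is that of the innermost mode. Corollary 1 returns to finite partitions.

Second, in [1] a switch into a cell is enabled only beyond a band whose width is set by the overshoot of the modes. Under Assumption 1 there is no overshoot, so the bands may be arbitrarily thin, and we omit them. For a hysteresis supervisor with $d\equiv0$, they only displace the thresholds. For the dwell-time supervisor, see Remark 2.

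For $d\equiv0$ the level increases strictly, so it can serve as a clock. The direction $u$ of $x$ lies in the projective space $M=\mathbb{RP}^{n-1}$ and satisfies
$$
\frac{du}{ds}=g_i(u):=\frac{A_iu}{q_i(u)}+u,\qquad \frac{dt}{ds}=c_i(u):=\frac1{q_i(u)}.\tag{3}
$$
Let $b_i$ be the divergence of $g_i$ with respect to the rotation-invariant probability measure on $M$. The field $A_ix/q_i(x/|x|)$ on $\mathbb R^n\setminus\{0\}$ has divergence $b_i-n$, which gives
$$
b_i=n-2+\frac{\operatorname{tr}A_i}{q_i}+\frac{u^\top A_i^2u+|A_iu|^2}{q_i^2}.\tag{4}
$$

A *word* of length $|w|$ is a right-continuous map $w:[0,|w|)\to\mathcal I$ with finitely many jumps. It prescribes the mode as a function of the level. In a concatenation $ww'$, the word $w$ acts first. Along the solution of (3) with $u(0)=u$, put
$$
\Phi_w(u)=u(|w|),\qquad C_w(u)=\int_0^{|w|}c_{w(s)}(u(s))\,ds,\qquad B_w(u)=\int_0^{|w|}b_{w(s)}(u(s))\,ds.
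$$
Then $\Phi_w$ is an analytic diffeomorphism of $M$, its Jacobian is $e^{B_w}$, and $C_w$ is the elapsed time. We call $w$ a *loop at* $e\in M$ if $|w|>0$ and $\Phi_w(e)=e$.

For $p\in\mathbb R$, define
$$
V(L)=\sup_u\inf_{|w|=L}C_w(u),\qquad m_p(L)=\inf_u\inf_{|w|=L}\big(C_w(u)+pB_w(u)\big).
$$
The first function is subadditive and the second is superadditive. Hence the limits
$$
\frac1{\lambda_*}=\lim_{L\to\infty}\frac{V(L)}L,\qquad H(p)=\lim_{L\to\infty}\frac{m_p(L)}L
$$
exist. We set
$$
H^+=\sup_{p\ge0}H(p),\qquad H^*=\sup_{p\in\mathbb R}H(p).
$$
For every $\varphi\in C^1(M)$ and every loop $w$ at a point $e$,
$$
\min_{i,u}\,(c_i+pb_i+g_i\cdot\nabla\varphi)\ \le\ H(p)\ \le\ \frac{C_w(e)+pB_w(e)}{|w|}.\tag{5}
$$
The first inequality follows by integration along trajectories, and the second by repeating the loop.

The family is *controllable* if there is $\ell_0$ such that any direction can be sent to any other by a word of length at most $\ell_0$. In that case $m_0(L)\le V(L)\le m_0(L)+\ell_0/q_-$, so $\lambda_*=1/H(0)$.

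The problem is to express $\lambda_D$ and $\lambda_H$ through these quantities.

## IV. Optimal supervisory rates

### A. Dwell-time supervisor

The idea is as follows. After a short dwell time that starts at a known level, the cell reached reveals the speed $q_i(u)$. Once this speed is known, the next dwell time can send the level into a narrow interval of our choice. Several such intervals can then represent the states of a finite memory.

**Theorem 1.** Let Assumption 1 hold.

(i) No strategy with piecewise constant switching signals guarantees a rate larger than $\lambda_*$, even if it knows $x(0)$.

(ii) For every $\lambda\in(0,\lambda_*)$ there are constants $K,\gamma$ and a dwell-time supervisor, periodic in the level, such that
$$
|y(t)|\le\max\big\{Ke^{-\lambda t}|y(0)|,\ \gamma\|d\|_{[0,t)}\big\}\tag{6}
$$
for all $x(0)$, all $d$ and all $t\ge0$.

In particular, $\lambda_D=\lambda_*$.

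*Proof of (i).* Start from $|x(0)|=1$ and read the switching signal as a function of the level. If the rate $\lambda$ is guaranteed, then $V(L)\le(L+\ln K)/\lambda$. Divide by $L$ and let $L\to\infty$.

*Proof of (ii).*

**Step 1: an identification experiment.** Consider a word $v$ with *checkpoints* $0<\sigma_1<\dots<\sigma_m<|v|$, at which $v$ is continuous. Its *readings* form the analytic map
$$
R(u)=\big(q_{v(\sigma_r)}(u(\sigma_r))\big)_{r=1}^m .
$$
We claim that $v$ and the checkpoints can be chosen so that
$$
R(u)=R(u')\ \Longrightarrow\ C_w(\Phi_v(u))=C_w(\Phi_v(u'))\quad\text{for every word }w.\tag{7}
$$

Start with any $v$ and one checkpoint. If (7) fails for some $u,u',w$, the two integrands defining $C_w$ differ at some interior continuity point of $w$. Replace $v$ by $vw$ and add that point as a checkpoint. This strictly shrinks the set $\{(u,u'):R(u)=R(u')\}$. It therefore strictly enlarges the ideal generated by the components of $R(u)-R(u')$.

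The ring of analytic functions on a compact real-analytic manifold, here $M\times M$, is Noetherian [16]. So the process stops, and (7) holds. Put $\ell=|v|$.

**Step 2: a finite table.** Fix $L\ge1$ so large that, with $P=\ell+L+1$,
$$
V(L)+2+\frac{\ell+2}{q_-}\le\frac P\lambda.\tag{8}
$$
For each $u$, choose a word $w_u$ of length $L$ with $C_{w_u}(\Phi_v(u))<V(L)+1$. The set
$$
\{R(u'):\ C_{w_u}(\Phi_v(u'))\ge V(L)+1\}
$$
is compact, and by (7) it does not contain $R(u)$. It therefore misses some ball of radius $3\rho_u>0$ about $R(u)$, in the maximum norm.

Finitely many open balls with centers $R(u)$ and radii $\rho_u$ cover $R(M)$. Let $\rho$ be the least of their radii. Given $\hat R\in\mathbb R^m$, put $w[\hat R]=w_u$ for one of these centers with $|\hat R-R(u)|_\infty<2\rho_u$. If there is none, use any of the finitely many centers. The triangle inequality gives
$$
|\hat R-R(u')|_\infty\le\rho\ \Longrightarrow\ C_{w[\hat R]}(\Phi_v(u'))<V(L)+1.\tag{9}
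$$

**Step 3: a finite memory.** Take a finite $\rho/4$-dense subset of $[q_-,q_+]$. A *memory state* is a string of at most $m$ of its elements. Number these strings $k=0,\dots,\kappa-1$, with $0$ the empty string. For strings of length $m$, the word $w[k]$ was defined in Step 2. For shorter strings, let it be any word of the table.

Let $h=(\ell+L)/j_*$ for a large integer $j_*$, and put
$$
i(j,k)=(v\,w[k])(jh),\qquad 0\le j<j_*.
$$
For a real number $\hat q$, define an update $k^+(j,k,\hat q)$ as follows. If $j=\lfloor\sigma_r/h\rfloor$ for some $r$ and $k$ has length less than $m$, append the grid element nearest to $\hat q$. Otherwise leave $k$ unchanged.

We shall choose $h$ and two further parameters $\eta,\zeta>0$ sufficiently small, with $\zeta\le q_-/2$. The numbers $\rho$ and $\kappa$, and all constants in $O(\cdot)$ below, are independent of these three parameters.

**Step 4: the cells.** Put $\bar q=2q_+$, $a=h/(8\kappa)$ and $T=a/(2\bar q)$. The *slot* $(j,k)$ is the interval $[S,S+4a)$, where $S=S_{jk}=jh+4ka$. All cells in it carry the mode $i(j,k)$. They are of three kinds.

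1. The *entry cell* $[S,S+3a)$ has dwell time $a/\bar q$.
2. The *probe cell* $[S+3a,\,S+3a+Tq_-/2)$ has dwell time $T$.
3. The rest of the slot is divided into finitely many *reading cells* of length at most $\eta T$. Write the left end of such a cell as $S+3a+T\hat q$, so that $\hat q\ge q_-/2$. Its dwell time is
$$
T'=\frac{S'+a-(S+3a+T\hat q)}{\hat q}.
$$
Here $S'=S_{j+1,k^+(j,k,\hat q)}$ if $j<j_*-1$, and $S'=\ell+L$ if $j=j_*-1$.

The remaining intervals $[jh+h/2,(j+1)h)$ and the *buffer* $[\ell+L,P)$ are cells with mode $1$ and dwell time $T$. We extend the construction with period $P$, and give the origin mode $1$ and dwell time $T$. The dwell times take finitely many values, all in $(0,4h/q_-]$.

**Step 5: passage through a slot.** In Steps 5 and 6 we assume $|d|\le\zeta|x|$. Then
$$
\dot s=q_i(u)+O(\zeta),\qquad q_-/2\le\dot s\le\bar q,
$$
and (3) holds with errors $O(\zeta)$.

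Suppose that a decision occurs at a level in $[S,S+2a]$, where $S=S_{jk}$. The dwell time of the entry cell raises the level by at most $a$. By (2), the next decision occurs exactly at $S+3a$. The probe then ends in a reading cell, whose label $\hat q$ is within $\eta$ of the mean speed during the probe.

The probe and the following dwell time last $O(h)$, and the mode is $i(j,k)$ throughout. During both of them,
$$
|\dot s-\hat q|\le\eta+O(h+\zeta),\qquad |q_{i(j,k)}(u)-\hat q|\le\eta+O(h+\zeta).\tag{10}
$$
After the dwell time $T'$, the level therefore differs from $S'+a$ by at most
$$
\eta T+\frac{4h}{q_-}\big(\eta+O(h+\zeta)\big)=a\cdot O(\eta+h+\zeta),
$$
because $h=8\kappa a$. For small parameters this is at most $a$, so the next decision occurs in $[S',S'+2a]$. Thus the trajectory performs the update $k\mapsto k^+$, and the argument can be repeated.

**Step 6: passage through a period.** Suppose that a decision occurs at level $0$, with direction $u$. By Step 5, the trajectory uses one slot for each $j$.

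Below level $\ell$, the active mode agrees with $v$ except within distance $2h$ of its jumps. By Gronwall's inequality, the direction is within $O(h+\zeta)$ of the undisturbed solution for $v$. For small $h$, the checkpoints have distinct indices $j=\lfloor\sigma_r/h\rfloor$, and $v(jh)=v(\sigma_r)$. By (10), for small parameters each recorded $\hat q$ is within $\rho/4$ of the true reading. The completed string $k$ is then within $\rho$ of $R(u)$.

Up to level $\ell+L$, the active mode agrees with $v\,w[k]$ outside a set of measure $O(h)$. The table is finite, so Gronwall's inequality and (9) bound the elapsed time by
$$
\ell/q_-+V(L)+1+O(h+\zeta).
$$
We make the last term at most $1$. The buffer takes time at most $2/q_-$. By (8), the whole period takes time at most $P/\lambda$.

We also require $4h\bar q/q_-\le1/2$, so that no dwell time raises the level by more than $1/2$. Any trajectory that starts at a level below $\ell+L$ then has a decision in $[\ell+L,\ell+L+1/2]$. Its next decision is exactly at $P$. Hence the estimate repeats in each period. Moreover, every trajectory has a decision at a multiple of $P$ by the time its level has increased by $2P$.

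**Step 7: the estimate.** Fix $t$ and put $D=\|d\|_{[0,t)}$. The ball $|x|\le D/\zeta$ is forward invariant on $[0,t]$. So either $|y(t)|\le D/\zeta$, or $|d|\le\zeta|x|$ almost everywhere on $[0,t]$.

In the second case, Step 6 applies to all but an initial and a final stretch of levels, of total length at most $3P$. Therefore
$$
t\le\frac{s(t)-s(0)}\lambda+\frac{6P}{q_-}.
$$
This proves (6) with $K=e^{6\lambda P/q_-}$ and $\gamma=1/\zeta$. $\blacksquare$

**Remark 2.** Thin bands as in [1] can be restored. Let their width on the level axis be less than $\eta T$ and less than every cell length. A band then only postpones a decision within the same cell, and adds at most $\eta$ to the errors in (10).

The theorem describes the limit of the architecture. As $\lambda\uparrow\lambda_*$, our construction may need many cells, short dwell times and a large gain $\gamma$.

### B. Hysteresis supervisor

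A hysteresis supervisor applies the same word to all directions. The resulting diffeomorphism of $M$ cannot expand volume everywhere, nor contract it everywhere. We show that in two settings this is the only additional obstruction. The second setting needs the following hypothesis.

**Assumption 2.**

(a) There is $\ell_0$ such that any complete flag in a tangent space of $M$ can be mapped to any other by $D\Phi_w$, for some word with $|w|\le\ell_0$.

(b) Some $A_i$ has a simple real eigenvalue that exceeds the real parts of all its other eigenvalues.

Condition (a) is controllability on the compact bundle of flags. It holds, for example, if the family contains modes $G_r-\alpha_rI$ whose skew-symmetric parts $G_r$ generate $\mathfrak{so}(n)$. Indeed, Lie-generating right-invariant fields on a compact connected group reach every element in bounded forward time [17], and $SO(n)$ acts transitively on these flags.

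**Theorem 2.** Let Assumption 1 hold and let $d\equiv0$.

(i) We have $\lambda_H\le1/H^*$. Moreover, for every hysteresis supervisor and almost every $x(0)$,
$$
\limsup_{t\to\infty}\frac{-\ln|y(t)|}{t}\le\frac1{H^+}.
$$

(ii) If $n=2$ and some $A_i$ has nonreal eigenvalues, then $\lambda_H=1/H^*$. This value is approached by supervisors that are periodic in the level.

(iii) If Assumption 2 holds, then for every $\lambda<1/H^+$ there is a hysteresis supervisor with $|y(t)|=O(e^{-\lambda t})$ for almost every $x(0)$.

In (ii) and (iii) the family is controllable, so $\lambda_D=1/H(0)$. The loss due to hysteresis is therefore measured by how much the concave function $H$ rises above $H(0)$.

*Proof of (i).* Let $w_L$ be the word applied on the levels $[0,L)$. The function $e^{B_{w_L}}$ has mean $1$ and $M$ is connected, so $B_{w_L}(u)=0$ for some $u$. Hence
$$
\max_uC_{w_L}(u)\ge m_p(L)\qquad\text{for all }p\in\mathbb R.\tag{11}
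$$
As in Theorem 1(i), this gives $\lambda_H\le1/H^*$. It also shows that $H^*\le1/q_-$.

By Markov's inequality, the set $\{B_{w_L}>\sqrt L\}$ has measure at most $e^{-\sqrt L}$. By the Borel–Cantelli lemma, almost every $u$ lies outside it for all large integers $L$. For such $u$ and $L$, and all $p\ge0$,
$$
C_{w_L}(u)\ge m_p(L)-p\sqrt L .
$$
Thus $\liminf C_{w_L}(u)/L\ge H^+$. The same argument applies at every initial level, and Fubini's theorem completes the proof. $\blacksquare$

The other two parts use the following description of $H$.

**Lemma 1.** Let the family be controllable, and let $e\in M$. Let $\Lambda$ be the closure of the set of points $(B_w(e),C_w(e))/|w|$, where $w$ ranges over the loops at $e$. Then
$$
H^+=\min\{c:(b,c)\in\Lambda,\ b\le0\},\qquad H^*=\min\{c:(0,c)\in\Lambda\}.
$$
Let $\varepsilon>0$. If some loop has $B_w(e)<0$, then some such loop also has $C_w(e)<(H^++\varepsilon)|w|$. If some loop has $B_w(e)>0$, then some such loop also has $C_w(e)<(H^*+\varepsilon)|w|$.

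*Proof.* The set $\Lambda$ is compact. It is convex because powers of loops can be concatenated. Any trajectory can be completed to a loop at $e$ by two words of length at most $\ell_0$. Together with (5), this gives $H(p)=\min_\Lambda(c+pb)$. The two formulas follow from the minimax theorem.

For the last assertions, move the minimizing point slightly towards a point of $\Lambda$ with the required sign of $b$. Then approximate it by a loop. $\blacksquare$

When $n=2$, write $u=(\cos\theta,\sin\theta)$ and let $\omega_i(\theta)$ be the angular velocity in mode $i$. Then $g_i=\omega_i/q_i$. Both $\omega_i$ and $q_i$ are quadratic forms in $u$, and together they determine $A_i$. Splitting $A_i$ into its symmetric and skew parts gives
$$
q_i'=-2(\omega_i-\bar\omega_i),\tag{12}
$$
where $\bar\omega_i$ is the mean of $\omega_i$. By (12) and periodicity, $g_i$ is constant if and only if $q_i$ is constant.

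**Lemma 2.** Let $n=2$, let $A_1$ have nonreal eigenvalues, and let $r=g_2/g_1$ be nonconstant. Then any proper closed arc of $M$ can be mapped into any nonempty open arc by some $\Phi_w$. Moreover, at every point there are loops with $B$ of either sign.

*Proof.* The field $g_1$ does not vanish. Choose a circular coordinate $\psi$ in which $g_1=\partial_\psi$. Mode $1$ produces all rotations of this coordinate, and $g_2=r(\psi)\partial_\psi$.

To obtain the loops, rotate to a point where $r'$ has the desired sign, use mode $2$ briefly, and rotate back.

We next show that no nontrivial rotation $\varrho$ of the coordinate $\psi$ preserves $r$. Suppose that one does. Take a complex coordinate $\xi$ on $\mathbb R^2$ in which mode $1$ reads $\dot\xi=(-\alpha+\mathrm i\beta)\xi$, where $\alpha>0$ and $\beta\ne0$. The variable $z=\xi/\bar\xi$ identifies $M$ with the unit circle. In this variable $r$ is rational, and $\Gamma(z)=|x|^2/|\xi|^2$ is a Laurent polynomial. Along mode $1$ we have $dt=dz/(2\mathrm i\beta z)$ and
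$$
d\psi=q_1\,dt=-d\ln|x|=\frac{\alpha}{2\mathrm i\beta}\frac{dz}z-\frac{d\Gamma}{2\Gamma}.\tag{13}
$$

An arc of the graph of $\varrho$ lies in an irreducible component of the algebraic curve $r(z)=r(z')$. On the compact normalization of that component, $z$ and $z'$ are nonconstant meromorphic functions. Their pullbacks of (13) agree along an arc, and hence everywhere.

The second term of (13) has real residues under either pullback. Comparing the imaginary parts of the residues shows that $z$ and $z'$ have the same order at every point. So $z'/z$ is constant.

It follows that $\varrho$ preserves $dt$ as well as $d\psi$, and therefore preserves $q_1$. A nonconstant ratio of two binary quadratic forms with definite denominator has exactly one maximum point on $M$. If $q_1$ is nonconstant, $\varrho$ fixes its maximum point. Otherwise $g_1$ is constant, and $\varrho$ fixes the maximum point of $g_2=rg_1$. Both cases are impossible for a nontrivial rotation.

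Finally, let $a_0$ be the infimum of the $\psi$-lengths of the images of a given proper closed arc. Suppose that $a_0>0$. The function $r(\psi+a_0)-r(\psi)$ has mean zero and is not identically zero, so it is negative at some $\psi$. A brief use of mode $2$ then shortens $[\psi,\psi+a_0]$. By continuity, it maps $[\psi,\psi+a]$ to an arc shorter than $a_0$ for all $a$ near $a_0$.

Rotating a nearly minimizing image into this position contradicts the definition of $a_0$. So $a_0=0$, and a last rotation places the image in the desired arc. $\blacksquare$

*Proof of Theorem 2(ii).* Let $A_1$ have nonreal eigenvalues. The family is then controllable.

**The degenerate case.** Suppose that $g_j=r_jg_1$ with constants $r_j$, for every $j$. We show that every $A_j$ lies in $\operatorname{span}\{I,A_1\}$.

If $g_1$ is constant, then all $q_j$ and $\omega_j$ are constant, and the claim is clear. If $r_j=0$, then $A_j$ is scalar by (12). In the remaining case $\omega_jq_1=r_j\omega_1q_j$, and the irreducible form $q_1$ does not divide $\omega_1$. So $q_j=\mu q_1$ and $\omega_j=r_j\mu\,\omega_1$ for some $\mu>0$. Now (12) gives $r_j=1$, that is, $A_j=\mu A_1$.

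Thus every mode multiplies $\xi$ by a complex number, and the best single mode guarantees the rate $\lambda_*=1/H(0)\ge1/H^*$. Together with (i), this settles the case.

**The general case.** After relabeling, Lemma 2 applies. By Lemma 1 there are loops $w_-$ and $w_+$ at $\psi=0$ whose multipliers satisfy $0<\mu_-<1<\mu_+$, and for which
$$
C_{w_\pm}<(H^*+\varepsilon)|w_\pm|\tag{14}
$$
on a neighborhood of $0$. For each $k$, choose $k'$ with $1\le\mu_-^k\mu_+^{k'}<\mu_+$. Put $F_k=\Phi_{w_+}^{k'}\circ\Phi_{w_-}^k$.

By Koenigs' theorem, each of $\Phi_{w_\pm}$ is analytically conjugate near $0$ to its linear part. So there are $K>1$ and $\delta>0$, independent of $k$, with two properties. For $\psi\in G=[-\delta,\delta]$, all intermediate iterates stay in the neighborhood where (14) holds. Also,
$$
K^{-1}|\psi|\le|F_k(\psi)|\le K|\psi|\qquad(\psi\in G).
$$

Define the arcs
$$
U=\Big[-\frac{\delta}{2K^2},\frac{\delta}{2K^2}\Big]\subset G,\qquad E=\Big(\frac\delta{2K},\frac\delta K\Big).
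$$
Since $F_k$ is an orientation-preserving homeomorphism, $E\subset F_k(G)$. Therefore $F_k(M\setminus G)$ misses $E$, and so does $F_k(U)$. By Lemma 2, some word $\tau$, independent of $k$, maps $M\setminus E$ into $U$.

Let the supervisor repeat the word $W=w_-^kw_+^{k'}\tau$. Then
$$
\Phi_W\big((M\setminus G)\cup U\big)\subset U.
$$
So *every* trajectory begins at most one period outside $G$. Any $\nu$ consecutive periods take time at most
$$
\nu\big((H^*+\varepsilon)|W|+|\tau|/q_-\big)+|W|/q_-.
$$
For large $k$, this guarantees the rate $1/(H^*+2\varepsilon)$. Incomplete periods affect only the constant in Definition 1. $\blacksquare$

*Proof of Theorem 2(iii).* Let $e$ be the dominant eigendirection in Assumption 2(b). The corresponding mode gives a loop at $e$ with $B<0$. It also attracts to $e$ every direction outside a projective hyperplane $\Pi$. By Lemma 1, there is a loop $w$ with
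$$
B_w(e)<0,\qquad C_w(e)<(H^++\varepsilon)|w|.
$$

**An attracting loop.** We permute directions, in the manner of [15]. Take a singular value decomposition
$$
D\Phi_{w^k}(e)\,f_j=\varsigma_jf_j',\qquad 1\le j\le n-1,
$$
and read indices modulo $n-1$. Let $\mathcal F_r$ and $\mathcal F_r'$ be the flags generated by the ordered bases $(f_{j+r})_j$ and $(f'_{j+r})_j$. Choose words $\tau_r$ of length at most $\ell_0$ that map $\mathcal F_r'$ to $\mathcal F_{r+1}$. Their derivatives have norm at most some $K_1$ independent of $k$. Put
$$
W=w^k\tau_0\,w^k\tau_1\cdots w^k\tau_{n-2}.
$$

This is a loop at $e$, and $D\Phi_W(e)$ preserves $\mathcal F_0$. On each one-dimensional quotient of the flag, every singular value occurs exactly once as a factor. So every eigenvalue has modulus at most
$$
K_1^{n-1}\prod_j\varsigma_j=K_1^{n-1}e^{kB_w(e)}.
$$
Fix $k$ so large that this is less than $1$ and $C_W(e)<(H^++2\varepsilon)|W|$. Then $e$ has an open neighborhood $U$ such that $\Phi_W(U)\subset U$, the iterates of $\Phi_W$ converge uniformly to $e$ on $U$, and $C_W<(H^++2\varepsilon)|W|$ on $U$.

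**Capturing the other directions.** For each $z\in M$, some word sends both $e$ and $z$ into $U$. To see this, take a word that sends $z$ to $e$, and multiply all its durations by $\vartheta\in[0,1]$. The images of $e$ and $z$ are analytic in $\vartheta$. They lie outside $\Pi$ at $\vartheta=0$ and $\vartheta=1$, respectively, so both lie outside $\Pi$ for some $\vartheta$. A long use of the mode in Assumption 2(b) then brings both into $U$.

By compactness, there are words $v_1,\dots,v_m$ that all send $e$ into $U$, and such that each point of $M$ is sent into $U$ by at least one of them. Fix $\nu$ so large that each *block* $W^\nu v_j$ maps $U$ into $U$, and takes time at most $(H^++3\varepsilon)|W^\nu v_j|$ from every point of $U$.

Starting at level $0$, concatenate blocks as follows. At each stage, consider the initial directions whose current image is outside $U$. Choose $j$ so that at least the fraction $1/m$ of their measure enters $U$ at the end of the block. Almost every direction is eventually captured, and from then on begins every block in $U$. It therefore decays at rate at least $1/(H^++3\varepsilon)$.

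Use any fixed mode on the negative levels. The maps between levels are diffeomorphisms, so the exceptional directions form a null set at every initial level. $\blacksquare$

The theorems also determine the leading term in the tolerance problem of [1, Example 1], with trajectories in place of their $\mathcal{KL}$ bounds and with any number of thresholds.

**Corollary 1.** Let Assumption 1 hold and let $d\equiv0$. Consider the worst-case time from $|y|=1$ to $|y|=\epsilon$. Let $\mathcal T_D(\epsilon)$ and $\mathcal T_H(\epsilon)$ be its infima over dwell-time and hysteresis supervisors with finitely many thresholds. As $\epsilon\to0$,
$$
\mathcal T_D(\epsilon)=\big(1/\lambda_*+o(1)\big)\ln\frac1\epsilon,\qquad \mathcal T_H(\epsilon)\ge\big(H^*+o(1)\big)\ln\frac1\epsilon.
$$
The second relation is an equality under the hypotheses of Theorem 2(ii).

*Proof.* Put $L=\ln(1/\epsilon)$. The lower bounds are $V(L)$ and (11). For the upper bounds, take the supervisors constructed above and merge the cells that do not meet $[0,L]$ into two unbounded cells. $\blacksquare$

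## V. Applications

### A. Two equally damped oscillators

**Example 1.** Let $0<\alpha<\min\{1,\omega\}$ and
$$
A_\pm=\begin{pmatrix}-1\mp\alpha&-\omega\\ \omega&-1\pm\alpha\end{pmatrix}.
$$
Each mode decays at rate $1$. Both traces equal $-2$, so by Liouville's formula no signal $i(t)$ fixed in advance guarantees a larger rate.

Here $q_\pm=1\pm\alpha\cos2\theta$ and $\omega_\pm=\omega\pm\alpha\sin2\theta$. Put $\theta_0=\frac12\arctan\omega$. Consider the loop that uses $A_+$ on $[\theta_0-\pi/2,\theta_0]$ and $A_-$ on $[\theta_0,\theta_0+\pi/2]$.

At both switching points $g_+=g_-$, so $B=\int(g'/g)\,d\theta=0$. The length $L$ and the duration $C$ of the loop satisfy
$$
L-C=2\int_{\theta_0-\pi/2}^{\theta_0}\frac{\alpha\cos2\theta}{\omega+\alpha\sin2\theta}\,d\theta=2\operatorname{artanh}\frac\alpha{\sqrt{1+\omega^2}},\qquad C\le\frac\pi{\omega-\alpha}.
$$
By (5), $H^*\le C/L$. Theorem 2(ii) gives
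$$
\lambda_H\ge1+\frac{2(\omega-\alpha)}\pi\operatorname{artanh}\frac\alpha{\sqrt{1+\omega^2}}>1.
$$
Thresholds on the norm thus guarantee a better rate than either mode and than every time schedule.

### B. Switched damping

**Example 2.** Let $Q$ be symmetric, with eigenvalues $0<\mu_1<\mu_2\le\dots\le\mu_n$. Take the mode $-Q$ together with modes $G_r-\mu_1I$, where the skew matrices $G_r$ generate $\mathfrak{so}(n)$. Assumptions 1 and 2 hold.

The eigendirections of $Q$ give loops with
$$
c=1/\mu_j,\qquad b=n-\operatorname{tr}Q/\mu_j .
$$
Since every speed is at most $\mu_n$, we obtain $H(0)=1/\mu_n$. Averaging the upper bounds in (5) with the weights $\mu_j/\operatorname{tr}Q$ gives $H(p)\le n/\operatorname{tr}Q$ for all $p$.

For the reverse inequality, take $p=1/\operatorname{tr}Q$. In the mode $-Q$, formula (4) and the inequality $|Qu|\ge q$ give
$$
c+pb=\frac{n-2+2|Qu|^2/q^2}{\operatorname{tr}Q}\ge\frac n{\operatorname{tr}Q}.
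$$
The other modes have $b=0$ and $c=1/\mu_1\ge n/\operatorname{tr}Q$. Hence $H^+=H^*=n/\operatorname{tr}Q$.

The optimal dwell-time rate is therefore the *largest* damping coefficient $\mu_n$. The optimal hysteresis rate for almost every initial state is the *mean* coefficient $\operatorname{tr}Q/n$. For $n=2$, this mean also equals $\lambda_H$.

**Example 3.** Let $A_1=-\operatorname{diag}(1,\mu)$ and $A_2=-\operatorname{diag}(\mu,1)$, with $0<\mu<1$. Alternating the modes at equal time intervals guarantees the rate $(1+\mu)/2$. By Theorem 1, $\lambda_D\ge(1+\mu)/2$.

Both coordinate axes are invariant. Under any word of length $L$, their two elapsed times add up to $(1+1/\mu)L$. So $\lambda_H\le2\mu/(1+\mu)$, and
$$
\frac{\lambda_D}{\lambda_H}\ge\frac{(1+\mu)^2}{4\mu}\longrightarrow\infty\qquad(\mu\to0).
$$
The averaging in Example 2 also gives $1/H^*\ge(1+\mu)/2>\lambda_H$. Thus the hypothesis of an oscillatory mode cannot simply be removed from Theorem 2(ii).

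## VI. Conclusion

For strictly dissipative linear modes, output-dependent dwell times make the norm as useful as the full state, as far as the supremal decay rate is concerned. Hysteresis supervisors are subject to a volume constraint. It determines their worst-case rate for planar families with an oscillatory mode, and their almost-everywhere rate under Assumption 2. We have not determined the worst-case hysteresis rate for $n\ge3$, nor the best rate when one constant dwell time must be used in all cells.
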